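\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\bigskip}

\title{\bf The noise of optimal functional quantizers and Riemann-Liouville processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the error of an $L^2$-optimal $n$-quantizer of a Gaussian process, divided by the $n$th entropy number of the Strassen ball, converges to a Gaussian white noise independent of the process. The covariance eigenvalues are assumed to be regularly varying with index less than $-1$. We also find the error covariance up to a factor $1+o(1)$, uniformly over all directions. This gives the sharp error of the quantization obtained by integrating an optimal quantization of a Riemann-Liouville process $\delta$ times. It is rate optimal exactly when $\delta<1/2$, and for $\delta>1/2$ the rescaled error converges to another Riemann-Liouville process.
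\end{abstract}

\noindent{\em MSC: 60G15, 60F05, 60E99, 94A29.}

\section{Introduction}

A functional quantizer replaces a stochastic process by the nearest of $n$ deterministic paths. For Gaussian processes the size of the smallest possible error is well understood. We ask what this error looks like as a random path.

Let $X$ be a centered Gaussian random vector in an infinite dimensional separable Hilbert space $(H,\langle\cdot,\cdot\rangle)$. We assume that its covariance operator $C_X$ is injective, which amounts to replacing $H$ by the support of $X$. Write $\lambda_1\ge\lambda_2\ge\dots>0$ for the eigenvalues. Any corresponding orthonormal basis $(u_j)$ of eigenvectors is called a Karhunen-Lo\`eve basis. The $n$th quantization error is
\begin{equation}
e_n(X):=\inf\Big\{\big(\E\min_{a\in\alpha}\|X-a\|^2\big)^{1/2}:\ \alpha\subset H,\ |\alpha|\le n\Big\}.
\end{equation}
The infimum is attained. Throughout, $\alpha_n$ is an arbitrary minimizer and $\hat X^n$ is the a.s.\ unique point of $\alpha_n$ nearest to $X$. Every Voronoi cell is convex and has positive probability, and $\hat X^n$ is stationary (see \cite{LP02}):
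\begin{equation}\label{stat}
\E(X\mid\hat X^n)=\hat X^n .
\end{equation}
We call $X-\hat X^n$ the quantization noise and denote its covariance operator by $\Sigma_n$.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, $\Rightarrow$ for convergence in distribution, and $\tv(P,Q):=\sup_B|P(B)-Q(B)|$. Our standing assumption is
\begin{equation}\label{rv}
\lambda_j\sim\varphi(j),\quad \varphi\text{ decreasing and regularly varying with index }-b<-1.
\end{equation}
For $n\ge2$, define Shannon's water level $\theta_n$ and the number $m_n$ of eigenvalues above it by
\begin{equation}\label{water}
\sum_{j\ge1}\log^+(\lambda_j/\theta_n)=2\log n,\qquad m_n:=|\{j:\lambda_j>\theta_n\}|.
\end{equation}
Then $\theta_n\sim\varphi(m_n)$. By Potter's bounds, the sum in (\ref{water}) is equivalent to $m_n\int_0^1b\log(1/t)\,dt=bm_n$. Hence
\begin{equation}\label{mn}
m_n\sim\frac{2\log n}{b},\qquad \theta_n\sim\Big(\frac b2\Big)^b\varphi(\log n).
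\end{equation}
Let $U_X$ be the unit ball of the Cameron-Martin space (the Strassen ball), and let $e_n(U_X)$ be the least radius at which $n$ balls of $H$ cover it. In this notation the theorems of Luschgy and Pag\`es \cite{LP04a,LP04b} state that
\begin{equation}\label{known}
e_n(X)^2\sim\sum_{j\ge1}\lambda_j\wedge\theta_n,\qquad e_n(U_X)^2\sim\theta_n .
\end{equation}

Our question comes from an example in \cite{LP05}, where integrated Brownian motion is quantized by integrating a quantization of Brownian motion. Only scalar product quantizers are treated there, because integration destroys the orthogonality of the $u_j$ and correlations within the noise then enter the error. What happens if one integrates an {\em optimal} quantization? Formula (\ref{known}) gives the trace of $\Sigma_n$, whereas the answer depends on a few coordinates whose share of the trace tends to zero. The following theorems describe individual coordinates, at all frequencies.

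\begin{Thm}\label{T1}
Assume (\ref{rv}). Then
\[
\sup\ \E\,\tv\Big({\cal L}\big((\langle X-\hat X^n,u_j\rangle)_{j\in S}\mid\hat X^n\big),\ \bigotimes_{j\in S}N(0,\lambda_j\wedge\theta_n)\Big)\to0\quad\text{as }n\to\infty,
\]
where the supremum runs over all Karhunen-Lo\`eve bases and all $S\subset\N$ with $|S|\le(\log n)^{1/7}$.
\end{Thm}

\begin{Thm}\label{T2}
Assume (\ref{rv}) and define $D_n$ by $D_nu_j:=(\lambda_j\wedge\theta_n)u_j$. Then $\Sigma_n$ commutes with $C_X$, and there is a sequence $\epsilon_n\to0$ such that, as quadratic forms,
\[
(1-\epsilon_n)D_n\le\Sigma_n\le(1+\epsilon_n)D_n .
\]
\end{Thm}

In particular $(X-\hat X^n)/e_n(U_X)$ converges to white noise in the following sense.

\begin{Cor}\label{C1}
Assume (\ref{rv}), and let $T$ be a Hilbert-Schmidt operator from $H$ into a separable Hilbert space. Let $(G_j)$ be i.i.d.\ $N(0,1)$ and independent of $X$. Then
\[
\Big(X,\ \frac{T(X-\hat X^n)}{e_n(U_X)}\Big)\Rightarrow\Big(X,\ \sum_{j\ge1}G_jTu_j\Big),\qquad
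\frac{\E\|T(X-\hat X^n)\|^2}{e_n(U_X)^2}\to\|T\|_{HS}^2 .
\]
\end{Cor}

\pf By (\ref{known}) we may normalize by $\theta_n^{1/2}$. If $Tu_j=0$ for all $j>k$, the first claim follows from Theorem~\ref{T1} with $S=\{1,\dots,k\}$, since $\hat X^n\to X$ in $L^2$. In general, Theorem~\ref{T2} bounds the second moment of the contribution of the coordinates $j>k$ by $(1+\epsilon_n)\sum_{j>k}\|Tu_j\|^2$, and we let $k\to\infty$. The second claim follows from Theorem~\ref{T2} and monotone convergence. \eop

Modelling a quantization error as white noise goes back to Bennett \cite{Ben}. The Gaussian law in Theorem~\ref{T1} is the one suggested by rate distortion theory. The closest earlier results we know are of two kinds. Zamir and Feder \cite{ZF} proved that the noise of an optimal {\em lattice} quantizer is white, and that its relative entropy per dimension with respect to a Gaussian law vanishes as the dimension grows. Weissman and Ordentlich \cite{WO} showed that good source codes reproduce the rate distortion law after {\em averaging} over coordinates. In functional quantization, asymptotically optimal designs and their dimension are studied in \cite{LPW,LP14}, product quantizers of rough Riemann-Liouville processes in \cite{BCJ}, and rates for general It\^o processes in \cite{HY}. These works do not identify the law of the noise of an optimal quantizer.

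Asymptotic optimality would not suffice for our results. Quantize $\langle X,u_1\rangle$ optimally with $N=\lceil1/\theta_n\rceil$ points, and the rest of $X$ optimally with $\lfloor n/N\rfloor$ points. Since $\log N=O(\log\log n)$, the total error is equivalent to $e_n(X)$. Yet the first coordinate of the noise has variance $O(\theta_n^2)$. Accordingly, our proof compares $\alpha_n$ with a competitor to within $o(\theta_n)$, that is, $o(e_n(X)^2/\log n)$.

Section 2 applies the two theorems to Riemann-Liouville processes. Theorem~\ref{T1} is proved in Section 3 and Theorem~\ref{T2} in Section 4.

\section{Riemann-Liouville processes}

Let $H=L^2([0,1],dt)$ and let $W$ be a standard Brownian motion. For $\rho,\beta>0$ put
\[
X^\rho_t:=\int_0^t(t-s)^{\rho-\frac12}dW_s,\qquad R_\beta g(t):=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}g(s)\,ds .
\]
Set $\Gamma_\rho:=\Gamma(\rho+\frac12)$ and $V_\rho:=\Gamma_\rho R_{\rho+1/2}$. The covariance operator of $X^\rho$ is $V_\rho V_\rho^*$. The operators $R_\beta$ form a semigroup, and they and their adjoints are injective. Their singular values satisfy (see \cite{Dos,VG})
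\begin{equation}\label{sv}
s_j(R_\beta)\sim(\pi j)^{-\beta}\quad\text{for every }\beta>0 .
\end{equation}
Thus $X^\rho$ satisfies (\ref{rv}) with $b=2\rho+1$, and by \cite[Theorem 3]{LP05},
\begin{equation}\label{enRL}
e_n(X^\rho)^2\sim\frac{\Gamma_\rho^2}{\pi^{2\rho+1}}\,\frac{2\rho+1}{2\rho}\Big(\frac{\rho+1/2}{\log n}\Big)^{2\rho}.
\end{equation}

Fix $\rho$ and let $\hat X^n$ be an optimal quantization of $X^\rho$. It induces a quantization of every $X^\tau$ with the same cells and weights, namely
\[
\tilde X^{\tau,n}:=\E(X^\tau\mid\hat X^n).
\]
Put $\delta:=\tau-\rho$. If $\delta>0$, then $X^\tau=TX^\rho$ with $T:=(\Gamma_\tau/\Gamma_\rho)R_\delta$, so that $\tilde X^{\tau,n}=T\hat X^n$ by (\ref{stat}). The case $\rho=1/2>\tau$ describes the use of optimal Brownian quantizers for rough processes.

\begin{Thm}\label{T3}
Assume $\tau>\rho>0$, or $\rho=1/2$ and $0<\tau<1/2$. Set
\[
\varepsilon(n):=\Big(\frac{\rho+1/2}{\pi\log n}\Big)^{\rho+1/2}.
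\]
Then, as $n\to\infty$,
\[
\E\|X^\tau-\tilde X^{\tau,n}\|^2\sim
\begin{cases}
\displaystyle\frac1{1-2\delta}\Big(\frac{2\rho+1}{2\tau+1}\Big)^{2\tau+1}e_n(X^\tau)^2&\text{if }\delta<1/2,\\[3mm]
\displaystyle\frac{\Gamma_\tau^2}{\pi}\,\varepsilon(n)^2\log\log n&\text{if }\delta=1/2,\\[3mm]
\displaystyle\frac{\Gamma_\tau^2}{2\delta(2\delta-1)\Gamma(\delta)^2}\,\varepsilon(n)^2&\text{if }\delta>1/2.
\end{cases}
\]
If $\delta>1/2$, then moreover
\[
\Big(X^\rho,\ \frac{X^\tau-\tilde X^{\tau,n}}{\varepsilon(n)}\Big)\Rightarrow\Big(X^\rho,\ \frac{\Gamma_\tau}{\Gamma(\delta)}\,\bar X^{\delta-1/2}\Big)\quad\text{in }H\times H,
\]
where $\bar X^{\delta-1/2}$ is a Riemann-Liouville process of index $\delta-1/2$ independent of $X^\rho$.
\end{Thm}

\pf Let $\lambda_j$, $\theta=\theta_n$ and $m=m_n$ belong to $X^\rho$. By (\ref{mn}), $m\sim\log n/(\rho+\frac12)$ and $\theta\sim\Gamma_\rho^2\varepsilon(n)^2$.

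If $\delta>1/2$, then $\|R_\delta\|_{HS}^{-2}=2\delta(2\delta-1)\Gamma(\delta)^2$, and $\sum_jG_jR_\delta u_j$ has the law of $X^{\delta-1/2}/\Gamma(\delta)$. Both claims follow from Corollary~\ref{C1}.

Let $\delta\le1/2$. By Theorem~\ref{T2} there is, for each $n$, a Karhunen-Lo\`eve basis which diagonalizes $\Sigma_n$. The functions $v_j:=\lambda_j^{-1/2}V_\rho^*u_j$ form an orthonormal basis, and
\[
X^\tau=\sum_jZ_jV_\tau v_j,\qquad Z_j:=\int_0^1v_j\,dW=\lambda_j^{-1/2}\langle X^\rho,u_j\rangle .
\]
The variables $Z_j-\E(Z_j\mid\hat X^n)$ are uncorrelated. With $c_j:=\|V_\tau v_j\|^2$, Theorem~\ref{T2} therefore gives
\[
\E\|X^\tau-\tilde X^{\tau,n}\|^2\sim{\cal E}(c):=\sum_jc_j\min(1,\theta/\lambda_j).
\]
Let $\mu_j:=s_j(V_\tau)^2$. For any fixed positive sequence $c'_j\sim\mu_j$, splitting the sum at $m$ and using (\ref{sv}) yields
\begin{equation}\label{Ec}
{\cal E}(c')\sim\frac{\Gamma_\tau^2}{\pi^{2\tau+1}}\Big(m^{-2\rho-1}\sum_{j\le m}j^{-2\delta}+\frac{m^{-2\tau}}{2\tau}\Big),
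\end{equation}
because $\sum_jj^{-2\delta}$ diverges. We claim that (\ref{Ec}) also holds for ${\cal E}(c)$.

Suppose $\delta>0$, so that $c_j=\lambda_j\|Tu_j\|^2$. Ky Fan's maximum principle, together with $\sum_jc_j=\sum_j\mu_j$, shows that for all $N$,
\[
\sum_{j>N}c_j\ge\sum_{j>N}\mu_j,\qquad\sum_{j\le N}c_j/\lambda_j\le\sum_{j\le N}s_j(T)^2 .
\]
The sequence $\min(1,\theta/\lambda_j)$ is nondecreasing and $\lambda_j\wedge\theta$ is nonincreasing. Summation by parts gives ${\cal E}(\mu)\le{\cal E}(c)\le{\cal E}(c')$ with $c'_j:=\lambda_js_j(T)^2$. By (\ref{sv}), $c'_j\sim\mu_j$, which proves the claim.

Suppose $\rho=1/2$ and $\beta:=\tau+\frac12<1$. Then $v_j(t)=\pm\sqrt2\cos(w_jt)$ with $w_j=\pi(j-\frac12)$, and
\[
w_j^\beta R_\beta v_j(t)=\pm\sqrt2\,{\rm Re}\Big(\frac{e^{iw_jt}}{\Gamma(\beta)}\int_0^{w_jt}x^{\beta-1}e^{-ix}dx\Big).
\]
The integral is uniformly bounded and tends to $\Gamma(\beta)e^{-i\pi\beta/2}$ for $t>0$. Hence $c_j\sim\mu_j$, and the claim follows again.

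The bracket in (\ref{Ec}) is equivalent to $m^{-2\rho-1}\log m$ if $\delta=1/2$, and to $\frac{2\rho+1}{2\tau(1-2\delta)}m^{-2\tau}$ if $\delta<1/2$. It remains to compare with (\ref{enRL}) at index $\tau$. \eop

\noindent{\sc Examples:} Let $\hat W^n$ be an optimal quantization of $W$. For $\tau=3/2$ the theorem reads
\[
\pi\log n\int_0^\cdot(W_s-\hat W^n_s)\,ds\ \Rightarrow\ B\quad\text{in }L^2([0,1],dt),
\]
with a Brownian motion $B$ independent of $W$. The $L^2$-error of the integrated quantization is equivalent to $(\sqrt2\,\pi\log n)^{-1}$. It is therefore of larger order than the error of the retuned scalar product quantizer in \cite{LP05}, which is $O((\log n)^{-3/2})$.

For $0<\tau<1$, by contrast, the cells of $\hat W^n$ give the optimal rate for $X^\tau$. The ratio of the $L^2$-error to $e_n(X^\tau)$ tends to $(2-2\tau)^{-1/2}(\tau+\frac12)^{-\tau-1/2}$. Numerically, the maximum of this expression over the rough range $0<\tau<1/2$ is about $1.015$.

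\bigskip
The independence of the limit also determines the leading term of the cubature error. The next statement applies in particular to $T=R_\delta$ with $\delta>1/2$.

\begin{Cor}
In the situation of Corollary~\ref{C1}, let $F$ be a real $C^2$ function on the target space of $T$ with bounded second derivative. Then
\[
\frac{\E F(TX)-\E F(T\hat X^n)}{e_n(U_X)^2}\to\frac12\sum_{j\ge1}\E\,D^2F(TX)(Tu_j,Tu_j).
\]
\end{Cor}

\pf Put $N_n:=T(X-\hat X^n)/e_n(U_X)$ and expand $F$ at $T\hat X^n$. The linear term has mean zero by (\ref{stat}), so the quotient equals
\[
\E\int_0^1t\,D^2F\big(TX-t\,e_n(U_X)N_n\big)(N_n,N_n)\,dt .
\]
By Corollary~\ref{C1}, $(X,N_n)$ converges in distribution and $\|N_n\|^2$ is uniformly integrable. We may thus pass to the limit. \eop

\section{Noise of optimal functional quantizers}

We compare $\alpha_n$ with a random quantizer built from it. Its points are drawn independently from $\alpha_n$, slightly perturbed, and given fresh coordinates in $S$. This quantizer would be strictly better than $\alpha_n$ if the noise in $S$ were not nearly Gaussian.

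The change of measure used below, including the correction $\frac12\log m$, is familiar from source coding (see \cite{ZYW,KV}). The extra scale variable in Lemma~\ref{L2} is the device of gain-shape quantization. The role of the perturbation is reminiscent of the study of competing particles in \cite{RA}.

\medskip
For each $n$ fix a Karhunen-Lo\`eve basis and write $y_j:=\langle y,u_j\rangle$ and $y_I:=(y_j)_{j\in I}$. We drop the index $n$ and take $n$ large. Constants $c,C\in(0,\infty)$ depend only on $(\lambda_j)$. Rescale by setting
\[
Y:=\theta^{-1/2}X,\quad\hat Y:=\theta^{-1/2}\hat X^n,\quad\alpha:=\theta^{-1/2}\alpha_n,
\]
and let $\kappa_j:=\lambda_j/\theta$, $\bar\kappa_j:=\kappa_j\vee1$ and $r_j:=1-1/\bar\kappa_j$. Regular variation with $b>1$ gives
\begin{equation}\label{kap}
\theta^{-1}\le Cm^{b+1},\qquad r_j\ge\tfrac12\ \ (j\le m/2),\qquad\kappa_j\ge cm/j\ \ (j\le m).
\end{equation}
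For $y,a\in H$ define
\[
\xi_j(y,a):=\frac{(y_j-a_j)^2}2-\frac{y_j^2}{2\bar\kappa_j}-\frac{\log\bar\kappa_j}2,\qquad
\xi_S:=\sum_{j\in S}\xi_j,\qquad\xi:=\sum_{j\ge1}\xi_j+\log\frac n{\sqrt m}.
\]
By (\ref{water}),
\begin{equation}\label{xi}
\xi(y,a)=\tfrac12\|y-a\|^2-J(y),\qquad J(y):=\tfrac12\sum_jy_j^2/\bar\kappa_j+\tfrac12\log m .
\end{equation}
For a finite set $\beta$ write $\xi(y,\beta):=\min_{a\in\beta}\xi(y,a)$. Then $\alpha$ minimizes $\E\,\xi(Y,\beta)$ over $|\beta|\le n$. Put $\xi^*:=\xi(Y,\alpha)=\xi(Y,\hat Y)$.

Let $P_j:=N(0,\kappa_j)$ and $\nu_j:=N(0,\bar\kappa_j-1)$, where $N(0,0)=\delta_0$. Set
\[
Q^a_j:=\begin{cases}N(a_j,1),&j\le m,\\N(\kappa_ja_j,\kappa_j),&j>m,\end{cases}\qquad\nu^y_j:=N(r_jy_j,r_j).
\]
Completing squares gives
\begin{align}
e^{-\xi_j(y,a)}P_j(dy_j)&=e^{-(1-\kappa_j)^+a_j^2/2}\,Q^a_j(dy_j)\le Q^a_j(dy_j),\label{tilt1}\\
e^{-\xi_j(y,a)}\nu_j(da_j)&=\nu^y_j(da_j).\label{tilt2}
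\end{align}
A subscript $S$ on these measures denotes their product over $j\in S$.

\begin{Lem}\label{L1}
Let $I\subset\{1,\dots,m\}$ and $S\subset\N$ be disjoint, possibly empty, with $|I|+|S|\le m/4$. Let $G$ be standard normal in $\R^I$. For every $a\in H$ and every Borel function $F\ge0$,
\[
n\,\E F\big((\xi-\xi_S)(Y,a),(Y-a)_I\big)\le C\int_\R e^x\,\E F(x,G)\,dx .
\]
In particular, $\P(\xi^*\le s)\le Ce^s$ for all $s$.
\end{Lem}

\pf Put $h:=(\xi-\xi_S)(\cdot,a)$ and $Q:=\bigotimes_{j\notin S}Q^a_j$. By (\ref{tilt1}), and the Cameron-Martin formula for the coordinates $j>m$, the left side is at most
\[
\sqrt m\int e^{h(y)}F(h(y),(y-a)_I)\,Q(dy).
\]
Under $Q$ the variables $g_j:=y_j-a_j$ with $j\le m$, $j\notin S$ are i.i.d.\ $N(0,1)$. Let $B:=\{j\le m/2\}\setminus(I\cup S)$, so that $|B|\ge m/5$. For $j\in B$, $\xi_j$ equals $r_jg_j^2/2$ plus an affine function of $g_j$. Its characteristic function has modulus at most $(1+t^2/4)^{-1/4}$. Given the coordinates outside $B$, the variable $h$ therefore has a density bounded by $\int(1+t^2/4)^{-|B|/4}dt\le C/\sqrt m$. This proves the inequality. The last claim follows by summing over $a\in\alpha$. \eop

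Next we show that a small fraction of the codewords suffices to prevent large errors.

\begin{Lem}\label{L2}
For every $M\ge2$ there are sets $\beta=\beta_{n,M}$ with $|\beta|\le n/M^2+2$ such that
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\E\,(\xi(Y,\beta)-M)^+=0 .
\]
\end{Lem}

\pf Put $Z_j:=Y_j/\sqrt{\kappa_j}$, and define $\gamma>0$, $\ell$ and $\Omega_0$ by
\[
\gamma^2:=\frac{\sum_{j\le m}r_jZ_j^2}{\sum_{j\le m}r_j},\qquad\ell:=\sqrt m\,|\log\gamma|,\qquad
\Omega_0:=\Big\{\ell\le m^{1/4},\ \sum_{j\le m}Z_j^4\le4m\Big\}.
\]
By (\ref{kap}) and Rosenthal's inequality, $\gamma^2-1$ and $m^{-1}\sum_{j\le m}Z_j^4-3$ are $O(m^{-1/2})$ in every $L^p$. Hence $\P(\Omega_0^c)=O(m^{-p})$ for all $p$, and $\P(\ell>u,\Omega_0)\le C/u^2$.

Let $A'$ have law $\nu:=\bigotimes_j\nu_j$, and let $L$ have density $e^{-|x|}/2$, with $A',L,Y$ independent. Put $t:=e^{L/\sqrt m}$ and $A:=tA'$. We claim that on $\Omega_0$,
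\begin{equation}\label{hit}
n\,\P(\xi(Y,A)\le s\mid Y)\ge c\,e^{s/2-\ell},\qquad0\le s\le\sqrt m .
\end{equation}
Given $Y$, the event $|\log(t/\gamma)|\le m^{-1/2}$ has probability at least $e^{-\ell-1}$. Fix such a $t$ and put $y:=Y/t$. Note that $|\log t|\le2m^{-1/4}$. Under $\nu^y:=\bigotimes_j\nu_j^y$, the variable $\xi(y,\cdot)$ has the law of
\[
\tfrac12\sum_{j\le m}\big((y_j/\kappa_j-\sqrt{r_j}\,g_j)^2-y_j^2/\kappa_j\big)-\tfrac12\log m
\]
with i.i.d.\ standard normal $g_j$. Its mean is $\frac12(1-\gamma^2/t^2)\sum_{j\le m}r_j-\frac12\log m=O(\sqrt m)$. Since $|y_j/\kappa_j|\le2|Z_j|$, its variance lies in $[cm,Cm]$, and the third absolute central moments of the summands add up to at most $Cm$.

The Berry-Esseen theorem now provides a constant $C_0$ such that $\xi(y,\cdot)$ lies in $[s'-C_0,s']$ with $\nu^y$-probability at least $m^{-1/2}$ whenever $|s'|\le2\sqrt m$. By (\ref{tilt2}),
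\[
n\,\nu(\xi(y,\cdot)\le s')=\sqrt m\int_{\{\xi(y,\cdot)\le s'\}}e^{\xi(y,\cdot)}d\nu^y\ge e^{s'-C_0}.
\]
The function $\xi+\frac12\log m$ is homogeneous of degree two. Thus $\xi(Y,tA')\le s$ is equivalent to $\xi(y,A')\le s'$ with $s':=t^{-2}s+\frac12(t^{-2}-1)\log m$. As $s/2-1\le s'\le2\sqrt m$, we obtain (\ref{hit}).

Let $\beta$ consist of $0$ and $\lceil n/M^2\rceil$ independent copies of $A$. For $0\le s\le\sqrt m$,
\[
\P(\xi(Y,\beta)>s,\Omega_0)\le\exp(-ce^{s/4}/M^2)+\P(\ell>s/4,\Omega_0).
\]
The last term vanishes at $s=\sqrt m$. Hence $\Omega_0^c\cup\{\xi(Y,\beta)>\sqrt m\}$ has probability $O(m^{-p})$ for all $p$. This event contributes $o(1)$ to the expectation, by $\xi(Y,\beta)\le\|Y\|^2/2$, (\ref{kap}) and the Cauchy-Schwarz inequality. Consequently
\[
\limsup_n\E(\xi(Y,\beta)-M)^+\le\int_M^\infty\big(\exp(-ce^{s/4}/M^2)+Cs^{-2}\big)ds,
\]
and the right side tends to $0$ as $M\to\infty$. Finally, choose a realization of $\beta$ which is at least as good as the average. \eop

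We denote truncation at $\pm M$ by
\[
[x]_M:=(-M)\vee(x\wedge M)=-M+\int_{-M}^M{\bf1}_{\{x>s\}}ds .
\]
Optimality will be used in the following form.

\begin{Lem}\label{L3}
Let $\pi=\pi_n$ be measures on $H$ with $0<\pi(H)\le n$, and put $\Lambda_s:=\pi(\{a:\xi(Y,a)\le s\})$. Then for $M\ge2$,
\[
\limsup_n\Big(\E[\xi^*]_M+\E(\xi^*-M)^++M-\int_{-M}^M\E e^{-\Lambda_s}ds\Big)\le\eta(M),
\]
where $\eta(M)\to0$ as $M\to\infty$.
\end{Lem}

\pf Take $\beta$ from Lemma~\ref{L2}. Let $\beta'$ consist of $n-|\beta|\ge(1-2/M^2)n$ independent points with law $\pi/\pi(H)$, independent of $Y$. Then
\[
\P(\xi(Y,\beta')>s\mid Y)\le e^{-(1-2/M^2)\Lambda_s}\le e^{-\Lambda_s}+2/M^2 .
\]
Since $\alpha$ is at least as good as every realization of $\beta\cup\beta'$,
\begin{align*}
\E\xi^*&\le\E[\xi(Y,\beta')]_M+\E(\xi(Y,\beta)-M)^+\\
&\le-M+\int_{-M}^M\E e^{-\Lambda_s}ds+\frac4M+\E(\xi(Y,\beta)-M)^+ .
\end{align*}
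On the other hand, Lemma~\ref{L1} gives $\E\xi^*\ge\E[\xi^*]_M+\E(\xi^*-M)^+-Ce^{-M}$. \eop

The inequality of Khatri and \v Sid\'ak (see \cite{Sid}) states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It fails for half-spaces, but the next lemma shows that it nearly holds when the excluded half-spaces are small.

\begin{Lem}\label{L4}
Let $G$ be standard normal in $\R^d$, let $B_1,\dots,B_N$ be half-spaces, and put $p_i:=\P(G\in B_i)$. Then
\[
\P\Big(G\notin\bigcup_iB_i\Big)\ge\exp\Big(-\sum_ip_i\Big)-\Big(2\sum_ip_i^{4/3}\Big)^{1/2}.
\]
\end{Lem}

\pf Let $G_1,G_2$ be independent copies of $G$. Then $G^\pm:=(G_1\pm G_2)/\sqrt2$ are also independent copies of $G$. Put $q_i:=\P(G^+\in B_i\mid G_1)$. Given $G_1$, the event $\{G^+\notin B_i,\ G^-\notin B_i\}$ is a symmetric slab in $G_2$, possibly empty, of probability $(1-2q_i)^+$. The Khatri-\v Sid\'ak inequality and the bound $0\le e^{-x}-(1-x)^+\le x^2/2$ for $x\ge0$ give
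\[
\P\Big(G\notin\bigcup_iB_i\Big)^2\ge\E\prod_i(1-2q_i)^+\ge\E e^{-2\sum_iq_i}-2\sum_i\E q_i^2 .
\]
By Jensen's inequality, the first term on the right is at least $e^{-2\sum_ip_i}$. Nelson's hypercontractive inequality \cite{Nel} at correlation $1/\sqrt2$ reads $\|\E(f(G^+)\mid G_1)\|_2\le\|f(G)\|_{3/2}$. It gives $\E q_i^2\le p_i^{4/3}$. \eop

We now choose the perturbation. Set
\[
d:=\lfloor m^{2/3}\rfloor,\qquad K:=m^{3/20},\qquad\sigma:=K/\sqrt d .
\]
For $|S|\le(\log n)^{1/7}$, (\ref{mn}) and (\ref{kap}) imply
\begin{equation}\label{par}
\sigma^4d\to0,\qquad K^2/\kappa_{2d}\to0,\qquad|S|\log m/K\to0 .
\end{equation}
Let $G$ be standard normal in $\R^d$. The first limit shows that for every fixed real $u$,
\begin{equation}\label{mgf}
\E\exp\big(u(\sigma^2|G|^2-K^2)\big)=(1-2u\sigma^2)^{-d/2}e^{-uK^2}\to1 .
\end{equation}
For $z\in\R^d$ and $t\in\R$ put
\[
F_z(t):=\P(\sigma\langle G,z\rangle+K^2/2\le t),\qquad\omega_z(t):=e^{-t}F_z(t).
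\]

\begin{Lem}\label{L5}
Let $G'$ be standard normal in $\R^d$. Then, for all $u\in\R$,
\[
\E\int e^{-t}F_{G'}(t)^{4/3}dt\to0,\qquad\E\int|\omega_{G'}(t-u)-\omega_{G'}(t)|\,dt\le\frac{C|u|}K .
\]
\end{Lem}

\pf Fix $z\ne0$ and write $k:=\sigma|z|$. Substitute $t=K^2/2-kv$, and bound the normal tail by $1$ for $v<0$ and by $e^{-v^2/2}$ for $v\ge0$. This gives
\[
\int e^{-t}F_z(t)^{4/3}dt\le e^{-K^2/2}\big(1+3ke^{3k^2/8}\big)\le Ce^{2k^2/5-K^2/2}.
\]
The first claim now follows from (\ref{mgf}).

Next, $\omega_z$ is $e^{(k^2-K^2)/2}$ times the convolution of the $N(K^2/2-k^2,k^2)$ density with the standard exponential density. Therefore
\[
\int|\omega_z(t-u)-\omega_z(t)|\,dt\le e^{(k^2-K^2)/2}\,|u|/k .
\]
Apply the Cauchy-Schwarz inequality, (\ref{mgf}) and $\E|G'|^{-2}=1/(d-2)$. \eop

The following proposition contains the comparison announced at the beginning of the section.

\begin{Pro}\label{P1}
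{\rm(a)} The sequence $(\xi^*)^+$ is uniformly integrable.

\noindent{\rm(b)} For each $n$, let $|S|\le(\log n)^{1/7}$, and let $f_a:\R^S\to[-1,1]$, $a\in\alpha$, be Borel functions with $\int e^{-f_a}dQ^a_S\le1$. Then
\[
\liminf_{n\to\infty}\E f_{\hat Y}(Y_S)\ge0 .
\]
\end{Pro}

\pf Let $\alpha':=\{a\in\alpha:a_j^2\le\kappa_j\log m\text{ for all }j\in S\}$. By (\ref{stat}) and Jensen's inequality, $\E\exp(\hat Y_j^2/(4\kappa_j))\le\sqrt2$. Hence
\begin{equation}\label{prune}
\P(\hat Y\notin\alpha')\le\sqrt2\,|S|\,m^{-1/4}\to0 .
\end{equation}
From the definition of $\xi_j$ and $\log\bar\kappa_j\le C\log m$, we also get
\begin{equation}\label{small}
\max_{a\in\alpha'}\int|\xi_S(\cdot,a)|\,dQ^a_S+\E\int|\xi_S(Y,\cdot)|\,d\nu_S^Y\le C|S|\log m=o(K).
\end{equation}
Choose $I\subset\{1,\dots,2d\}\setminus S$ with $|I|=d$. Let $G$ be standard normal in ${\rm span}\{u_j:j\in I\}$ and independent of $Y$. Put
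\[
z_a:=(Y-a)_I,\qquad\xi^f(y):=\min_{a\in\alpha'}\big(\xi(y,a)+f_a(y_S)\big).
\]
Fix $M\ge2$. All error terms below are uniform in $|s|\le M$.

\medskip
{\em Step 1: perturbing the process.} Conditioning on $G$ shows that
\[
\tv({\cal L}(Y+\sigma G),{\cal L}(Y))\le K/\sqrt{\kappa_{2d}}\to0 .
\]
By (\ref{xi}),
\[
\xi(Y+\sigma G,a)=\xi(Y,a)+\sigma\langle G,z_a\rangle+K^2/2+\Delta,
\]
where
\[
\Delta:=\tfrac12(\sigma^2|G|^2-K^2)-\sum_{j\in I}\big(\sigma G_jY_j+\tfrac12\sigma^2G_j^2\big)/\kappa_j .
\]
The variable $\Delta$ does not depend on $a$, and it tends to $0$ in $L^1$ by (\ref{par}). The coordinates in $S$ are unchanged. Thus
\[
\E[\xi^f(Y)]_M=\E\Big[\min_{a\in\alpha'}\big(\xi(Y,a)+f_a(Y_S)+\sigma\langle G,z_a\rangle+K^2/2\big)\Big]_M+o(1).
\]
Given $Y$, the last minimum exceeds $s$ if and only if $G$ avoids a family of half-spaces with probabilities
\[
p_a:=F_{z_a}\big(s-\xi(Y,a)-f_a(Y_S)\big),\qquad a\in\alpha'.
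\]
By Lemma~\ref{L1} (with the empty set for $S$) and Lemma~\ref{L5},
\[
\E\sum_ap_a^{4/3}\le Ce^{s+1}\,\E\int e^{-t}F_{G'}(t)^{4/3}dt\to0 .
\]
Apply Lemma~\ref{L4} given $Y$, and then Jensen's inequality in $Y_S$. With $\bar p_a:=\E(p_a\mid Y_j,\ j\notin S)$ we obtain
\begin{equation}\label{step1}
\E[\xi^f(Y)]_M\ge-M+\int_{-M}^M\E\exp\Big(-\sum_{a\in\alpha'}\bar p_a\Big)ds-o(1).
\end{equation}

{\em Step 2: removing the coordinates in $S$.} Put
\[
t_a:=s-(\xi-\xi_S)(Y,a),\qquad\zeta_s:=\sum_{a\in\alpha'}e^{t_a}\omega_{z_a}(t_a).
\]
The pairs $(t_a,z_a)$ depend only on the $Y_j$ with $j\notin S$. Lemmas~\ref{L1} and \ref{L5} give, for every $u\in\R$,
\begin{equation}\label{flat}
n\,\E\big(e^{t_a}|\omega_{z_a}(t_a-u)-\omega_{z_a}(t_a)|\big)\le Ce^s|u|/K .
\end{equation}
By (\ref{tilt1}),
\[
\bar p_a\le e^{t_a}\int e^{-f_a(y)}\,\omega_{z_a}\big(t_a-\xi_S(y,a)-f_a(y)\big)\,Q_S^a(dy).
\]
Replace the argument of $\omega_{z_a}$ by $t_a$. By (\ref{flat}) and (\ref{small}), this changes the sum over $a\in\alpha'$ by $o(1)$ in $L^1$. Since $\int e^{-f_a}dQ_S^a\le1$, we conclude that
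\begin{equation}\label{step2}
\E\Big(\sum_{a\in\alpha'}\bar p_a-\zeta_s\Big)^+\to0 .
\end{equation}

{\em Step 3: perturbing the quantizer.} Let $\tilde a$ be obtained from $a$ by replacing $a_S$ with a random vector of law $\nu_S$, independent of $(Y,G)$. Set $\pi:=\sum_{a\in\alpha'}{\cal L}(\tilde a-\sigma G)$, and define $\Lambda_s$ as in Lemma~\ref{L3}. We have
\[
\xi(Y,\tilde a-\sigma G)=\xi(Y,\tilde a)+\sigma\langle G,z_a\rangle+\sigma^2|G|^2/2 .
\]
Given $(\tilde a,G)$, this variable has a density bounded by $Ce^x/n$. This follows from Lemma~\ref{L1}, because $\E\exp(-\langle v,G'\rangle-|v|^2/2)=1$ for every $v$. Replacing $\sigma^2|G|^2$ by $K^2$ therefore changes $\Lambda_s$ in $L^1$ by at most
\[
Ce^s\,\E\big|e^{(\sigma^2|G|^2-K^2)/2}-1\big|,
\]
which tends to $0$ by (\ref{mgf}). After this replacement, (\ref{tilt2}) turns $\Lambda_s$ into
\[
\sum_{a\in\alpha'}\int F_{z_a}(t_a-\xi_S(Y,\cdot))\,d\nu_S=\sum_{a\in\alpha'}e^{t_a}\int\omega_{z_a}(t_a-\xi_S(Y,\cdot))\,d\nu_S^Y .
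\]
Use (\ref{flat}) conditionally on $Y_S$, and then (\ref{small}). This yields
\begin{equation}\label{step3}
\E|\Lambda_s-\zeta_s|\to0 .
\end{equation}

{\em Step 4: comparison.} By (\ref{step2}) and (\ref{step3}), inequality (\ref{step1}) remains true with $\Lambda_s$ in place of $\sum_a\bar p_a$. Lemma~\ref{L3} then gives
\begin{equation}\label{comp}
\limsup_n\big(\E[\xi^*]_M-\E[\xi^f(Y)]_M+\E(\xi^*-M)^+\big)\le\eta(M).
\end{equation}
On $\{\hat Y\in\alpha'\}$ we have $\xi^f(Y)\le\xi^*+f_{\hat Y}(Y_S)$. Taking $f_a=0$ and using (\ref{prune}), we get $\limsup_n\E(\xi^*-M)^+\le\eta(M)$, which proves (a). Together with Lemma~\ref{L1}, this shows that $\xi^*$ is tight. For general $f_a$,
\[
\E[\xi^f(Y)]_M-\E[\xi^*]_M\le\E f_{\hat Y}(Y_S)+2\P(|\xi^*|>M-1)+o(1).
\]
Insert this into (\ref{comp}) and let $M\to\infty$ to obtain (b). \eop

\noindent{\bf Proof of Theorem \ref{T1}.} It suffices to consider an arbitrary sequence of bases and of admissible sets $S$. Let $P^a$ be the conditional law of $Y_S$ given $\hat Y=a$. Choose Borel sets $B_a$ with
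\[
\Delta_a:=\tv(P^a,Q_S^a)=Q^a_S(B_a)-P^a(B_a).
\]
For $0<\epsilon\le1/2$, the functions $f_a:=\epsilon({\bf1}_{B_a}-Q^a_S(B_a))+\epsilon^2$ satisfy the hypotheses of Proposition~\ref{P1}(b), since $e^{-x}\le1-x+x^2$ for $|x|\le1$. As $\E f_{\hat Y}(Y_S)=\epsilon^2-\epsilon\,\E\Delta_{\hat Y}$ and $\epsilon$ is arbitrary,
\begin{equation}\label{Delta}
\E\Delta_{\hat Y}\to0 .
\end{equation}

Under $Q_S^a$, the vector $(y-a)_S$ is Gaussian with the required variances $\kappa_j\wedge1$. Its coordinates $j>m$, however, have means $(\kappa_j-1)a_j$. Its total variation distance from the centered law is at most
\[
\mu:=\Big(\sum_{j\in S,\,j>m}(\kappa_j-1)^2a_j^2/\kappa_j\Big)^{1/2}.
\]
If $\mu>0$, consider the affine function
\[
L(y):=\mu^{-1}\sum_{j\in S,\,j>m}(\kappa_j-1)a_j(y_j-a_j)/\kappa_j .
\]
Under $Q^a_S$ it has mean $\mu$ and variance $1$. Under $P^a$ it has mean $0$ by (\ref{stat}). Its variance under $P^a$ is at most $1$, because conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional (Brascamp and Lieb \cite{BL}). By the Cauchy-Schwarz inequality,
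\[
\mu^2=\Big(\int(L-\mu/2)\,d(Q^a_S-P^a)\Big)^2\le2\Delta_a\,(2+\mu^2/2).
\]
Thus $\mu^2\le8\Delta_a$ whenever $\Delta_a\le1/2$. In every case, the distance in the theorem is at most $\Delta_{\hat Y}+(8\Delta_{\hat Y})^{1/2}$, and (\ref{Delta}) completes the proof. \eop

\section{Covariance}

It is known that the span of a stationary Gaussian quantizer is generated by eigenvectors of $C_X$ (see \cite{TLF,LP02}). We need the following related fact. It shows that the correlations which restrict the example in \cite{LP05} to scalar quantizers vanish for optimal ones.

\begin{Lem}\label{L6}
If $\lambda_i\ne\lambda_j$, then $\langle\Sigma_nu_i,u_j\rangle=0$.
\end{Lem}

\pf Write $X=\sum_k\lambda_k^{1/2}Z_ku_k$, and obtain $X(t)$ by rotating the pair $(Z_i,Z_j)$ through the angle $t$. Then $X(t)$ has the law of $X$. Since $\hat X^n$ takes at most $n$ values, $\E\|X(t)-\hat X^n\|^2\ge e_n(X)^2$, with equality at $t=0$. Differentiating at $0$ gives
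\[
(\lambda_i/\lambda_j)^{1/2}\,\E X_j\hat X^n_i=(\lambda_j/\lambda_i)^{1/2}\,\E X_i\hat X^n_j .
\]
By (\ref{stat}), both expectations equal $\E\hat X^n_i\hat X^n_j=-\langle\Sigma_nu_i,u_j\rangle$. \eop

\noindent{\bf Proof of Theorem \ref{T2}.} By Lemma~\ref{L6}, $\Sigma_n$ commutes with $C_X$. The eigenspaces of $C_X$ are finite dimensional, so for each $n$ some Karhunen-Lo\`eve basis diagonalizes $\Sigma_n$. In the notation of Section 3, it remains to show that $\E N_n^2\to1$ for every sequence $j=j_n$, where
\[
N_n:=(Y_j-\hat Y_j)/\sqrt{\kappa_j\wedge1}.
\]
Theorem~\ref{T1} gives $N_n\Rightarrow N(0,1)$, so we only need uniform integrability of $N_n^2$.

If $j>m$, then (\ref{stat}) implies $\E N_n^4\le16\,\E Y_j^4/\kappa_j^2=48$. If $j\le m$, we write
\[
N_n^2\le8(\xi^*)^++N_n^2{\bf1}_{\{\xi^*\le N_n^2/8\}} .
\]
The first term is uniformly integrable by Proposition~\ref{P1}(a). For the second, apply Lemma~\ref{L1} with $I=\{j\}$ and $S=\emptyset$, and sum over $a\in\alpha$. With a standard normal variable $g$ this gives
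\[
\E\big(N_n^4{\bf1}_{\{\xi^*\le N_n^2/8\}}\big)\le C\,\E\big(g^4e^{g^2/8}\big)<\infty .
\]
Hence the second term is bounded in $L^2$. \eop

Two questions remain open. We have not tried to optimize the exponent $1/7$, and we do not know whether Theorem~\ref{T1} holds for all $|S|=o(\log n)$. Also, Theorem~\ref{T3} keeps the original cells. Using the Voronoi cells of the integrated codebook can only reduce the error, and the sharp asymptotics of that smaller error is not determined here.

\end{document}
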